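\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Invisible paths and the range of the fractional signature:\\ a threshold at order three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that the fractional signature of Corcuera and Jim\'enez has a sharp threshold at order $\alpha=3$. For every $\alpha>3$, we construct a nonconstant jump path of bounded variation whose entire fractional signature is trivial. For the same orders, every truncated tensor with constant term $1$ is the truncated fractional signature of a continuous piecewise linear path, with a number of pieces of optimal order in each fixed dimension. Chen's identity then fails completely: the truncated signatures over two suitable adjacent intervals and over their union can be prescribed independently. None of this is possible for $\alpha\leq3$, $\alpha\neq1$, where the first two levels satisfy a strict inequality and detect every nonconstant path.

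\medskip
\noindent\textbf{MS-Classification 2020:} 60L10, 26A33, 93B05
\end{abstract}

\section{Introduction}

Three facts underlie the use of the classical signature. It is multiplicative under concatenation (\citet{chen}). Its truncations fill out a free nilpotent group, by the Chen--Chow theorem (see \citet[Chapter 7]{fv}). Finally, a continuous path of bounded variation has trivial signature exactly when it is tree-like (\citet{hl}).

\citet{cj} introduced a fractional signature for each order $\alpha>0$. They did not obtain a Chen identity for it, which led them to a separate discrete construction, and they suggested that for some orders it might determine the path. Their object is a special case of the Volterra signature of \citet{ht}, which has a convolutional substitute for Chen's identity involving an extra time variable. \citet{hhpt} proved injectivity for suitably augmented paths, and \citet{aft} did so for a larger signature indexed by trees. Without augmentation, \citet{hhpt} ask which paths have trivial Volterra signature. Here we find the orders $\alpha>1$ for which a nonconstant path of bounded variation, possibly with jumps, can have trivial fractional signature. We also find the orders for which the truncated fractional signature is surjective. In both cases the answer is $\alpha>3$.

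We first fix the setting. Throughout, $\gamma=\alpha-1$.

\begin{defi}[Fractional signature]
Let $\alpha>0$ and let $X:[a,b]\to\R^d$ be continuous and piecewise $C^1$. For words in the letters $1,\dots,d$, put $S^\alpha(X)^{\emptyset}_{a,t}=1$ and
\begin{equation}\label{def}
S^\alpha(X)^{i_1\dots i_k}_{a,t}=\frac1{\Gamma(\alpha)}\int_a^t(t-s)^{\gamma}\,S^\alpha(X)^{i_1\dots i_{k-1}}_{a,s}\,dX^{i_k}_s .
\end{equation}
The collection $S^\alpha(X)_{a,b}$ of these numbers at $t=b$ is the fractional signature, and the words of length $k$ form its $k$-th level. It is trivial if all levels $k\geq1$ vanish.
\end{defi}

When $\alpha>1$, the kernel $(t-s)_+^\gamma$ is continuous. Hence \eqref{def} makes sense for every right-continuous path of bounded variation. All the integrands are continuous, so no convention is needed at the jumps. A jump at $b$ would receive weight zero, and we exclude it.

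\begin{defi}[Admissible path]
A path is admissible for the order $\alpha$ if it is continuous and piecewise $C^1$, or if $\alpha>1$ and it is right-continuous, of bounded variation and continuous at $b$.
\end{defi}

Piecewise linear paths are always understood to be continuous, with finitely many pieces.

\section{Orders up to three}

For $\alpha=1$ we have the shuffle identity $(S^i)^2=2S^{ii}$. For the other orders up to three it becomes a strict inequality, and this will show that our constructions are sharp. Quadratic terms of fixed sign are a familiar obstruction in control theory; see \citet{bm}.

\begin{teo}[Inequality at the second level]\label{low}
Let $0<\alpha\leq3$, $\alpha\neq1$, and let $X$ be admissible. If the component $X^i$ is not constant, then
\begin{equation}
(\alpha-1)\Big[\big(S^\alpha(X)^i_{a,b}\big)^2-2S^\alpha(X)^{ii}_{a,b}\Big]>0 .
\end{equation}
In particular, if the first two levels vanish, then $X$ is constant.
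\end{teo}

\begin{proof}
Let $\nu$ be the image of the measure $\Gamma(\alpha)^{-1}(b-t)^\gamma dX^i_t$ under $u(t)=-\log(b-t)$. It is a finite nonzero signed measure on $\R$. For $s<t<b$ we have $t-s=(b-s)(1-e^{-(u(t)-u(s))})$, so the expression in square brackets equals
\begin{equation}\label{energy}
\iint K(u-v)\,d\nu(u)\,d\nu(v),\qquad K(u)=1-(1-e^{-|u|})^\gamma .
\end{equation}
The function $K$ is integrable. For $\operatorname{Re}z>0$ we have $\int_0^\infty e^{-zu}K(u)\,du=1/z-\beta(z,\alpha)$, where $\beta(z,\alpha)=\Gamma(z)\Gamma(\alpha)/\Gamma(z+\alpha)$. Letting $z$ tend to the imaginary axis gives the Fourier transform
\[
\widehat K(\xi)=-2\operatorname{Re}\beta(\mathrm i\xi,\alpha),\qquad \xi\neq0 .
\]
Fix $\xi>0$. By Gauss's product formula, $\beta(\mathrm i\xi,\alpha)$ is a positive multiple of $e^{-\mathrm i\varphi(\alpha)}$, where
\[
\varphi(\alpha)=\sum_{j\geq0}\big(\arg(j+\mathrm i\xi)-\arg(j+\alpha+\mathrm i\xi)\big).
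\]
This function is positive and strictly increasing in $\alpha$. At integers the sum telescopes, giving
\[
\varphi(1)=\frac\pi2,\qquad \varphi(3)=\frac\pi2+\arctan\xi+\arctan\frac\xi2<\frac{3\pi}2 .
\]
As $\widehat K$ is even, it follows that $(\alpha-1)\widehat K(\xi)>0$ for all $\xi\neq0$.

Finally, \eqref{energy} equals $(2\pi)^{-1}\int\widehat K|\widehat\nu|^2\,d\xi$. For $\alpha>1$ this is Fourier inversion, because $K$ is continuous and $\widehat K(\xi)=O(|\xi|^{-\alpha})$ by Stirling's formula. For $\alpha<1$ it is Plancherel's theorem, because $\nu$ has a bounded integrable density. Since $\widehat\nu$ is continuous and not identically zero, the result follows.
\end{proof}

\section{A path with trivial fractional signature}

Above order three, we look for a path whose first level vanishes at every time at which the path moves. For integer $\alpha$, that first level is a spline vanishing at all its knots. Such splines are classical (\citet{sch}, \citet{deboor}), and our example is modelled on Schoenberg's eigensplines. The real zeros of the series $\sum j^\gamma q^j$ used below were studied by \citet{pey}; we give a direct proof of what we need.

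\begin{prop}\label{root}
If $\gamma>2$, there are $r\in(0,1)$ and $q\in(-1,0)$ such that
\begin{equation}
\kappa_r(q):=\sum_{j\geq1}(1-r^j)^\gamma q^j=0 .
\end{equation}
\end{prop}

\begin{proof}
For $t>0$, let $A(t)=\sum_{j\geq1}j^\gamma(-e^{-t})^j$. This function is negative for large $t$. Given $s>0$, put $z=-e^{-s}$ and integrate term by term:
\[
\int_s^\infty(t-s)^{\gamma-3}A(t)\,dt=\Gamma(\gamma-2)\sum_{j\geq1}j^2z^j=\Gamma(\gamma-2)\frac{z(1+z)}{(1-z)^3}.
\]
The right-hand side tends to $0$ as $s\to0$. If $A\leq0$ everywhere, Fatou's lemma would give $\int_0^\infty t^{\gamma-3}|A(t)|\,dt=0$, which is false. Hence $\sum j^\gamma q_0^j>0$ for some $q_0\in(-1,0)$.

As $r\uparrow1$, the quotient $(1-r^j)/(1-r)$ increases to $j$. By dominated convergence, $\kappa_r(q_0)>0$ for $r$ close to $1$. For such an $r$, we have $\kappa_r(q)<0$ when $q<0$ is close to $0$, so $\kappa_r$ has a zero in $(q_0,0)$.
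\end{proof}

\begin{teo}[An invisible path]\label{invisible}
Let $\alpha>3$, take $r$ and $q$ as in Proposition \ref{root}, and define $X:[0,1]\to\R$ by
\begin{equation}
X_t=\sum_{j\geq1}q^j\,\mathbf 1_{\{t\geq r^j\}} .
\end{equation}
Then $X$ is admissible, $X_1\neq X_0$, and $S^\alpha(X)_{0,1}$ is trivial. Moreover, for every locally Lipschitz $V:\R^n\to\R^n$ and every $y\in\R^n$, the Caputo integral equation
\begin{equation}\label{caputo}
Y_t=y+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^\gamma V(Y_s)\,dX_s
\end{equation}
has a unique continuous solution on $[0,1]$, and it satisfies $Y_1=y$.
\end{teo}

\begin{proof}
The jumps are absolutely summable and $X_1-X_0=q/(1-q)$. Write $\psi(t)=S^\alpha(X)^1_{0,t}$. For every integer $k\geq0$,
\begin{equation}\label{null}
\Gamma(\alpha)\psi(r^k)=\sum_{j>k}(r^k-r^j)^\gamma q^j=(r^\gamma q)^k\kappa_r(q)=0 .
\end{equation}
The case $k=0$ says that the first level vanishes at time $1$. The other cases say that $\psi\,dX$ is the zero measure. By \eqref{def}, the second level, and hence every higher one, vanishes at all times.

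By \eqref{null}, the function $y+V(y)\psi(t)$ solves \eqref{caputo} and equals $y$ at $t=1$. For any continuous solution $Y$, put $M_k=\sup_{j\geq k}|Y_{r^j}-y|$. At the times $t=r^k$, \eqref{null} allows us to replace $V(Y_s)$ by $V(Y_s)-V(y)$ in \eqref{caputo}. This gives $M_k\leq C|q|^kM_{k+1}$, with $C$ independent of $k$. Since $M_{k+1}\leq M_k$, we get $M_k=0$ for large $k$, and then for all $k$. Therefore $Y=y+V(y)\psi$.
\end{proof}

For instance, when $\alpha=4$, summing four geometric series gives
\[
\kappa_{1/2}(q)=\frac{q\,(q^2+12q+8)}{(1-q)(2-q)(4-q)(8-q)} .
\]
So the path that jumps by $(2\sqrt7-6)^j$ at time $2^{-j}$, for each $j\geq1$, has trivial fractional signature of order $4$ on $[0,1]$. By Theorem \ref{low}, there is no example of this kind for $1<\alpha\leq3$.

\section{Range of the truncated fractional signature}

We now return to the continuous paths of \citet{cj}. In this section, $\alpha>3$ and $d,N\geq1$ are fixed.

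Let $T=\bigoplus_{k=0}^N(\R^d)^{\otimes k}$ be the truncated tensor algebra, with its product written by juxtaposition. The norm $|\cdot|$ of a tensor, or of a pair of tensors, is the sum of the absolute values of the coordinates; it is submultiplicative on $T$. Let $T_+$ consist of the tensors with zero constant term. Its dimension is
\[
D_N=d+d^2+\dots+d^N,
\]
and we set $D_0=0$. The set $1+T_+$ is a group. We write $S^\alpha_N(X)_{a,t}\in1+T_+$ for the fractional signature truncated at level $N$. With $f=\dot X/\Gamma(\alpha)$, the function $\Phi(t)=S^\alpha_N(X)_{a,t}$ is $C^1$ and satisfies
\begin{equation}\label{volterra}
\Phi(t)=1+\int_a^t(t-s)^\gamma\Phi(s)f(s)\,ds,\qquad
\Phi'(t)=\gamma\int_a^t(t-s)^{\gamma-1}\Phi(s)f(s)\,ds .
\end{equation}

The plan is to steer the pair $(\Phi(b),\Phi'(b))$ by inserting thin spikes, each closer to $b$ than the previous one. Their effect is known only approximately. We therefore work with continuous families of paths, so that the standard argument with Brouwer's fixed point theorem can remove the errors at the end.

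\begin{defi}[Families, states and spikes]
Fix $c\in[a,b)$, a continuous piecewise $C^1$ path on $[a,c]$, and a compact metric space $\Theta$. A family is a collection $(X^\theta)_{\theta\in\Theta}$ of continuations of this path to $[a,b]$ which are piecewise linear on a common partition of $[c,b]$, whose slopes are continuous in $\theta$, and which are constant on the last interval of the partition. Its state is the function $(S,R)=(\Phi(b),\Phi'(b))$ of $\theta$.

Let $J=[t-\eps,t+\eps]$ lie in the interior of that last interval, and let $u,v:\Theta\to\R^d$ be continuous. To add a spike is to add to $f$ the function
\begin{equation}\label{spike}
g(s)=\Big(\frac{u}{2\eps}+\frac{v}{\eps^2}\operatorname{sgn}(s-t)\Big)\mathbf 1_J(s).
\end{equation}
\end{defi}

Adding a spike produces another family, with three more pieces. By \eqref{volterra} and induction on the level, $\Phi$ and $\Phi'$ are jointly continuous in time and in $\theta$. The next result is where $\alpha>3$ is needed: for these orders, the interaction of a spike with itself is negligible.

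\begin{prop}[Two moves]\label{moves}
Consider a family with state $(S,R)$ and continuous maps $p,w:\Theta\to\R^d$. By adding one spike, we can obtain a state $(S^+,R^+)$ satisfying whichever of the following we choose, up to an arbitrarily small error which is uniform on $\Theta$:
\begin{align}
S^+&=S(1+p),\qquad R^+=R(1-\gamma p)+Sw; \tag{I}\label{I}\\
S^+&=S(1+w)+Rp. \tag{II}\label{II}
\end{align}
In the second case nothing is asserted about $R^+$.
\end{prop}

\begin{proof}
First fix $t=b-h$, $u$ and $v$, and let $\eps\to0$. Denote by $\Delta$ the change in $\Phi$ caused by the spike. It vanishes before $J$. Since $f=0$ after $t-\eps$,
\begin{equation}\label{delta}
\Delta(s')=\int_J(s'-s)_+^\gamma\big(\Phi(s)+\Delta(s)\big)g(s)\,ds,\qquad a\leq s'\leq b.
\end{equation}
We have $\int|g|=O(\eps^{-1})$, so $\sup_J|\Delta|\leq C\eps^{\gamma-1}(1+\sup_J|\Delta|)$. Thus $\sup_J|\Delta|=O(\eps^{\gamma-1})$ and
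\[
\int_J|\Delta|\,|g|=O(\eps^{\gamma-2})=O(\eps^{\alpha-3})\longrightarrow0 .
\]
We may therefore omit $\Delta$ from the integrand of \eqref{delta} when computing the limits of $\Delta(b)$ and $\Delta'(b)$.

For a $C^1$ function $F$, \eqref{spike} gives $\int Fg\to F(t)u+F'(t)v$. We apply this to $(b-s)^\gamma\Phi(s)$ and to $\gamma(b-s)^{\gamma-1}\Phi(s)$, with the parametrisation
\[
u=h^{-\gamma}(x+\gamma y),\qquad v=h^{1-\gamma}y,
\]
where $x,y:\Theta\to\R^d$ are continuous. As $\eps\to0$, we obtain, uniformly on $\Theta$,
\begin{align}
S^+&\longrightarrow S+\Phi(t)x+h\,\Phi'(t)y,\\
R^+&\longrightarrow R+\frac\gamma h\,\Phi(t)(x+y)+\gamma\,\Phi'(t)y .
\end{align}
As $h\to0$, we have $\Phi(t)\to S$ and $\Phi'(t)\to R$ uniformly. The choice $x=p$, $y=-p+hw/\gamma$ now gives \eqref{I}, and the choice $x=w$, $y=p/h$ gives \eqref{II}. In each case we take $h$ small first, and then $\eps$.
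\end{proof}

In terms of $\rho=S^{-1}R\in T_+$, a succession of moves \eqref{I} without errors reads
\begin{equation}\label{rec}
\rho_j=(1+p_j)^{-1}\big(\rho_{j-1}(1-\gamma p_j)+w_j\big).
\end{equation}
Once the $p_j$ are fixed, steering $\rho$ is a linear problem in the $w_j$.

\begin{prop}\label{linear}
Let $D=D_N$. There are $p_1,\dots,p_D\in\R^d$ such that the linear map $(w_1,\dots,w_D)\mapsto\rho_D$, given by \eqref{rec} with $\rho_0=0$, is onto $T_+$. Consequently, any $\rho_0\in T_+$ can be sent to any $\rho_D\in T_+$ by vectors $w_j$ depending linearly on $(\rho_0,\rho_D)$.
\end{prop}

\begin{proof}
For a sequence $\mathbf p=(p_1,\dots,p_m)$, let $E(\mathbf p)$ be the subspace of values of $\rho_m$ reached from $\rho_0=0$. Put $L_p\rho=(1+p)^{-1}\rho(1-\gamma p)$ and $L_{\mathbf p}=L_{p_m}\cdots L_{p_1}$. These are invertible linear maps of $T_+$, and for concatenated sequences
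\begin{equation}\label{concat}
E(\mathbf p\mathbf p')=L_{\mathbf p'}E(\mathbf p)+E(\mathbf p').
\end{equation}

First step: some sequence works. Let $U$ be the sum of all the spaces $E(\mathbf p)$. It contains $E(0)=\R^d$, and by \eqref{concat} it is invariant under every $L_p$. Differentiating at $p=0$, we see that it is invariant under the maps $x\mapsto px+\gamma xp$. Suppose that $U$ contains $(\R^d)^{\otimes k}$, where $1\leq k<N$. Then it contains the image of $C+\gamma\,\mathrm{Id}$, where $C(xp)=px$ is the cyclic shift on $(\R^d)^{\otimes(k+1)}$. The eigenvalues of $C$ are roots of unity and $\gamma>1$, so that image is all of $(\R^d)^{\otimes(k+1)}$. By induction, $U=T_+$.

Now choose $\mathbf p'$ with $\dim E(\mathbf p')$ maximal, and let $M$ be its length. By \eqref{concat} and maximality, $L_{\mathbf p'}E(\mathbf p)\subseteq E(\mathbf p')$ for every $\mathbf p$. Hence $E(\mathbf p')\supseteq L_{\mathbf p'}U=T_+$.

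Second step: length $D$ suffices. Let $n_m$ be the largest dimension of $E(\mathbf p)$ over sequences of length $m$. Then $0=n_0\leq n_1\leq\dots\leq n_M=D$. The recursion \eqref{rec} is polynomial in the $p_j$, so $n_m$ is attained on a dense open set of sequences, where a suitable minor is nonzero.

Suppose that $n_{m+1}=n_m$ for some $m<M$. Intersecting finitely many dense open sets, choose $p_1,\dots,p_M$ with $E(p_1,\dots,p_M)=T_+$ and such that every block of $m$ consecutive terms attains $n_m$. For $1\leq j\leq M-m$, the inclusion
\[
E(p_{j+1},\dots,p_{j+m})\subseteq E(p_j,\dots,p_{j+m})
\]
is then an equality. Appending the remaining terms and using \eqref{concat}, we get $E(p_{j+1},\dots,p_M)=E(p_j,\dots,p_M)$. So the first $M-m$ terms can be deleted one at a time, and $n_m=D$. This shows that $n_m$ increases strictly until it reaches $D$, whence $n_D=D$.

The last assertion follows by applying a linear right inverse to $\rho_D-L_{\mathbf p}\rho_0$.
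\end{proof}

Move \eqref{II} transfers this control of $\rho$ to the signature itself, one final letter at a time.

\begin{prop}[Approximate steering]\label{steer}
Consider a family and continuous maps $\sigma:\Theta\to1+T_+$ and $\tau:\Theta\to T_+$. By adding $D_N$ spikes we can bring $S$ arbitrarily close to $\sigma$, uniformly on $\Theta$. By adding $2D_N$ spikes we can bring $(S,R)$ arbitrarily close to $(\sigma,\tau)$, uniformly on $\Theta$.
\end{prop}

\begin{proof}
Let $m=D_{N-1}$. Take $p_1,\dots,p_m$ from Proposition \ref{linear} at truncation level $N-1$, and put $\Pi=(1+p_1)\cdots(1+p_m)\in1+T_+$. If $N=1$, the sequence is empty and $\Pi=1$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

We claim that, for any family, any letter $i$ and any continuous $\zeta:\Theta\to\bigoplus_{k<N}(\R^d)^{\otimes k}$, the transformation
\begin{equation}\label{round}
S\longmapsto S\,\Pi\,(1+\zeta e_i)
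\end{equation}
can be approximated uniformly using $m+1$ spikes. Let $\zeta_0$ be the constant term of $\zeta$. The recursion \eqref{rec} commutes with truncation. So there are continuous $w_j$ for which, starting from $\rho_0=S^{-1}R$, the tensor $\rho_m$ agrees with $\zeta-\zeta_0$ up to level $N-1$. Without errors, the corresponding moves \eqref{I} give the state $(S\Pi,S\Pi\rho_m)$. Move \eqref{II} with $p=e_i$ and $w=\zeta_0e_i$ then gives
\[
S\Pi(1+\zeta_0e_i+\rho_me_i)=S\Pi(1+\zeta e_i).
\]
The right-hand sides of \eqref{I} and \eqref{II} are linear in $(S,R)$, with coefficients bounded on $\Theta$. The accumulated error can therefore be made as small as we wish, which proves the claim.

Every $z\in T_+$ can be written uniquely as $\sum_iz_ie_i$ with $z_i\in\bigoplus_{k<N}(\R^d)^{\otimes k}$. Define
\[
H(z)=\Pi(1+z_1e_1)\,\Pi(1+z_2e_2)\cdots\Pi(1+z_de_d).
\]
For $k\geq1$, level $k$ of $H(z)$ is level $k$ of $z$ plus a polynomial in the lower levels of $z$. Solving level by level, we see that $H:T_+\to1+T_+$ is a homeomorphism. Set $z=H^{-1}(S^{-1}\sigma)$ and apply the claim successively for $i=1,\dots,d$, with $\zeta=z_i$. The map \eqref{round} does not involve $R$, and it multiplies an error in $S$ by a bounded factor fixed in advance. So we approximate $SH(z)=\sigma$ as closely as we wish, using $d(D_{N-1}+1)=D_N$ spikes.

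For the second assertion, let $\widetilde\Pi$ be the ordered product of the factors $1+p_j$ given by Proposition \ref{linear} at level $N$. First bring $S$ close to $\sigma\widetilde\Pi^{-1}$. Starting from the resulting family, use $D_N$ moves \eqref{I} to send $\rho$ to $\sigma^{-1}\tau$. Up to an arbitrarily small error, the final state is $(S\widetilde\Pi,S\widetilde\Pi\sigma^{-1}\tau)$, which is close to $(\sigma,\tau)$.
\end{proof}

We can now prove the fractional counterpart of the Chen--Chow theorem.

\begin{teo}[Range of the truncated fractional signature]\label{range}
Let $\alpha>3$, $a\leq c<b$ and $\mathbf x\in1+T_+$. Every continuous piecewise $C^1$ path on $[a,c]$ has a continuation $X$ to $[a,b]$, piecewise linear on $[c,b]$ with at most $3D_N+1$ pieces, such that
\[
S^\alpha_N(X)_{a,b}=\mathbf x .
\]
For a given initial path, almost every $\mathbf x$ requires at least $(D_N+1)/(d+1)$ pieces.
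\end{teo}

\begin{proof}
Let $\Theta$ be the closed unit ball about $\mathbf x$ in $1+T_+$, and start with the constant continuation. Proposition \ref{steer}, with $\sigma(\theta)=\theta$, gives a family with $3D_N+1$ pieces and $|S(\theta)-\theta|\leq1$. The continuous map $\theta\mapsto\mathbf x+\theta-S(\theta)$ sends $\Theta$ to itself. By Brouwer's theorem it has a fixed point, and there $S(\theta)=\mathbf x$.

A continuation with $n$ pieces is described by $nd+n-1$ real parameters, namely its slopes and breakpoints. Its derivative depends on them in a locally Lipschitz way in $L^1$. As the kernel is bounded, the truncated signature is a locally Lipschitz function of $\dot X\in L^1$. If $nd+n-1<D_N$, the values attained thus form a Lebesgue null set.
\end{proof}

Together with Theorem \ref{low} and the shuffle identity for $\alpha=1$, this shows that, for every $d\geq1$ and $N\geq2$, the map $X\mapsto S_N^\alpha(X)_{a,b}$ is onto $1+T_+$ if and only if $\alpha>3$. For these orders, the coordinates of the truncated signature are subject to no identity or inequality at all.

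Surjectivity also holds for the linearly interpolated time series used by \citet{cj}, if their length is unrestricted. To see this, take $c=a$ and choose every $h$ and $\eps$ to be a rational multiple of $b-a$. The path $t\mapsto\lambda^{1-\alpha}X_{a+t/\lambda}$ on $[0,\lambda(b-a)]$ has the same fractional signature as $X$, by a change of variables in \eqref{def}. For a suitable $\lambda$, its endpoints and breakpoints are integers.

Theorem \ref{range} also gives a lower bound on the truncation level. Taking $d=1$, $\mathbf x=1$ and one nonconstant initial segment, we obtain a nonconstant path with at most $3N+2$ pieces whose first $N$ levels vanish. So, for $\alpha>3$, more than $(n-2)/3$ levels are needed to distinguish all nonconstant paths with at most $n$ pieces from a constant path. For $\alpha\leq3$, $\alpha\neq1$, two levels suffice for every $n$.

\section{Application to Chen's identity}

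A Chen identity would recover the signature over $[a,b]$ from the signatures of the restrictions to $[a,c]$ and $[c,b]$. An elementary scaling argument already excludes this for every order other than one.

\begin{prop}\label{nochen}
Let $\alpha>0$, $\alpha\neq1$, and $a<c<b$. Even among piecewise linear paths, $S^\alpha(X)_{a,b}$ is not a function of $S^\alpha(X)_{a,c}$ and $S^\alpha(X)_{c,b}$.
\end{prop}

\begin{proof}
It is enough to take $d=1$. For $0<h\leq c-a$, let $X$ have slope $h^{-\alpha}$ on $[c-h,c]$ and slope zero elsewhere. By iterating the beta integral, as in \citet[Proposition 1]{cj}, level $k$ over $[a,c]$ equals $1/\Gamma(1+k\alpha)$, whatever $h$ is. The signature over $[c,b]$ is trivial. However,
\[
S^\alpha(X)^1_{a,b}=\frac{(b-c+h)^\alpha-(b-c)^\alpha}{h^\alpha\,\Gamma(1+\alpha)}\sim\frac{(b-c)^{\alpha-1}}{\Gamma(\alpha)}\,h^{1-\alpha}\qquad(h\to0),
\]
which is not constant in $h$.
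\end{proof}

One might still hope for some weaker relation between the three signatures. Above order three, no such relation holds for all subdivisions, at any truncation level.

\begin{teo}[Complete failure of Chen's identity]\label{three}
Let $\alpha>3$, $d,N\geq1$ and $a<b$. There is $c_0\in(a,b)$ such that, for every $c\in(c_0,b)$ and all $\mathbf x,\mathbf y,\mathbf z\in1+T_+$, some piecewise linear path $X$ satisfies
\begin{equation}
S^\alpha_N(X)_{a,c}=\mathbf x,\qquad S^\alpha_N(X)_{c,b}=\mathbf y,\qquad S^\alpha_N(X)_{a,b}=\mathbf z .
\end{equation}
\end{teo}

\begin{proof}
Let $\Theta$ be the closed unit ball about $(1,0)$ in $(1+T_+)\times T_+$. Starting from a constant path, Proposition \ref{steer} gives a family $X^\theta$ of piecewise linear paths whose state is within $1/3$ of $\theta$. Since $\Phi$ and $\Phi'$ are uniformly continuous, there is $c_0\in(a,b)$ such that all these paths are constant on $[c_0,b]$ and
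\begin{equation}\label{near}
\Big|\Big(\Phi(c),\frac{\Phi(b)-\Phi(c)}{b-c}\Big)-\theta\Big|\leq\frac23\qquad\text{for all }\theta\in\Theta,\ c\in(c_0,b).
\end{equation}

Fix $c$, $\mathbf x$, $\mathbf y$ and $\mathbf z$. By Theorem \ref{range}, there is a piecewise linear $Y$ on $[c,b]$ with $S^\alpha_N(Y)_{c,b}=\mathbf y$. Extend it to be constant on $[a,c]$. For $\lambda\geq0$, put $Z=X^\theta+\lambda Y$ and
\[
G_\lambda(\theta)=\Big(S^\alpha_N(Z)_{a,c},\ \frac{S^\alpha_N(Z)_{a,b}-S^\alpha_N(Z)_{a,c}}{b-c}\Big).
\]
This is continuous in $(\lambda,\theta)$, and \eqref{near} says that $|G_0(\theta)-\theta|\leq2/3$. Let $\delta_\lambda$ multiply level $k$ of a tensor by $\lambda^k$. Then
\[
\theta_\lambda:=\Big(\delta_\lambda\mathbf x,\ \frac{\delta_\lambda\mathbf z-\delta_\lambda\mathbf x}{b-c}\Big)\longrightarrow(1,0)\qquad(\lambda\to0).
\]
For small $\lambda>0$, the map $\theta\mapsto\theta_\lambda+\theta-G_\lambda(\theta)$ therefore sends $\Theta$ to itself. At a fixed point we have $G_\lambda(\theta)=\theta_\lambda$. The truncated signatures of the corresponding $Z$ over $[a,c]$ and $[a,b]$ are thus $\delta_\lambda\mathbf x$ and $\delta_\lambda\mathbf z$. Over $[c,b]$ it is $\delta_\lambda\mathbf y$, because $X^\theta$ is constant there. The path $X=Z/\lambda$ has the required properties.
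\end{proof}

\section{Conclusions}

Order three separates two regimes of the fractional signature. For $\alpha\leq3$, $\alpha\neq1$, which includes the order $1.15$ selected in the experiments of \citet{cj}, two levels detect any movement of the path. For $\alpha>3$, the truncations are unconstrained, none of them detects all nonconstant piecewise linear paths, and even the full signature misses a path of bounded variation. That path has infinitely many jumps, and its construction depends on them. We do not know whether, for $\alpha>3$, a nonconstant \emph{continuous} path of bounded variation can have trivial fractional signature at all levels simultaneously.

\end{document}
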